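# Exact bang-bang reinsurance under divergence uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal reinsurance of bounded claims when each company evaluates a continuous concave distortion risk measure at the worst prior of a φ-divergence ball. Either φ is superlinear or the densities have an integrable upper bound. Balbás, Balbás, Balbás and Heras (2015) obtained nearly optimal bang-bang contracts. We show that every problem generated by φ has an *exactly* optimal bang-bang contract if and only if the measure φ″ is purely atomic. In that case each feasible contract has a bang-bang counterpart with the same risk, robust expected loss and premium.

For the robust CVaR, with superlinear divergences, no state-dependent density bounds and a constant loading, we also bound the cost of using only $n$ layers by the error of polygonal approximation of the conjugate divergences. This cost is $O(n^{-2})$, and it is $O(n^{-1-1/d})$ if the slopes of the divergences locally have covering numbers $O(\varepsilon^{-d})$, $0<d\le1$. Examples show that these exponents are best possible. As a by-product, the linear programming theorem of Balbás et al. holds without its hypothesis of simple functions.

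**Key words.** Optimal reinsurance, divergence ball, bang-bang contract, Lyapunov's theorem, number of layers.

**A.M.S. classification.** 91G05, 90C48. **JEL classification.** G22.

## 1. Introduction

Layer contracts have been central to reinsurance theory since Borch (1960) and Arrow (1963). For distortion risk measures and known probabilities their optimality is well understood: the objective is linear in the slope of the contract, so the slope may be chosen at one of its bounds (Cui et al., 2013; Assa, 2015; Zhuang et al., 2016). Such contracts are called bang-bang.

Under ambiguity the worst prior may change with the contract, and linearity is lost. Balbás et al. (2015), henceforth BBBH, let both companies be ambiguous. Their Theorem 7, which covers general sublinear risk functions, concerns bang-bang contracts that are optimal up to an arbitrarily small error. It gives neither exact optimality nor a number of layers. Their Theorem 10 reduces the robust CVaR problem to a linear program if three of the data are simple functions. (We follow the numbering of their working paper.)

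Later studies deal with Wasserstein-type balls (Birghila and Pflug, 2019; Jiang et al., 2026) and with finitely many scenarios on a grid (Bernard et al., 2026). The closest to our question is Birghila et al. (2023), who obtain a layer-type description of the optimal contract under maxmin preferences with linear utilities. However, a saddle point condition fixes the slope only where the marginal valuations of the two companies differ. Where they agree, replacing the slope by an extreme one may change the worst prior and destroy optimality.

Our first objective is to decide when this replacement can be made. We work with divergence balls, which include the sets of priors of BBBH. The replacement is always possible exactly when the curvature of the divergence is purely atomic. We are not aware of an earlier criterion of this kind. Our second objective is to measure the cost of a finite number of layers. Rounding methods of optimal control give errors of first order in the mesh (Sager et al., 2012). For the robust CVaR we obtain faster rates, governed by the divergence, together with lower bounds.

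Section 2 sets up the problem. Section 3 provides multipliers and extends Theorem 10 of BBBH. Section 4 contains the main result (Theorems 5 and 6, Corollary 7). Section 5 treats the number of layers, and Section 6 concludes.

## 2. The reinsurance problem

Total claims take values in $[0,M]$, $M>0$. Fix a Borel probability $\mathbb P_0$ on this interval, with expectation $\mathbb E$. Without loss of generality, $M$ belongs to its support. "Almost surely" (a.s.) refers to $\mathbb P_0$, and "almost everywhere" (a.e.) to Lebesgue measure.

### 2.1. The priors

**Definition 1.** A *divergence* is a convex lower semicontinuous function $\varphi:\mathbb R\to[0,\infty]$ with $\varphi(1)=0$, whose domain $D=\{\varphi<\infty\}$ lies in $[0,\infty)$ and has $1$ as an interior point. Its *curvature* $\varphi''$ is its second derivative, regarded as a measure on the interior of $D$. Its *slope set* $N$ is the closure of the set of values of $\varphi'$ at interior points of differentiability.

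We call $\varphi$ *superlinear* if $\varphi(v)/v\to\infty$ as $v\to\infty$; this includes the case of bounded $D$. The conjugate $\psi(u)=\sup_v\{uv-\varphi(v)\}$ is then finite on $\mathbb R$.

Given $\delta>0$ and a Borel function $R:[0,M]\to[1,\infty]$, the insurer's priors are the densities
$$\mathcal P=\{f:\ 0\le f\le R,\ \mathbb Ef=1,\ \mathbb E\varphi(f)\le\delta\}.$$
We always assume that $\mathbb ER<\infty$ or that $\varphi$ is superlinear. Then $\mathcal P$ is convex, closed and uniformly integrable, hence weakly compact in $L^1(\mathbb P_0)$. The reinsurer has a set $\tilde{\mathcal P}$ of the same kind, and all its data carry a tilde. BBBH take $\varphi=0$ on $[0,\infty)$ and $R\in L^2(\mathbb P_0)$.

**Lemma 1.**

*a) $N$ is Lebesgue null if and only if $\varphi''$ is purely atomic (possibly zero).*

*b) Let $W$ be a component of $\mathbb R\setminus N$ and $r\in[1,\infty]$. A point that maximizes $v\mapsto uv-\varphi(v)$ on $D\cap[0,r]$ for one $u\in W$ does so for every $u\in\overline W$.*

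*c) If $\varphi$ is superlinear, $N$ is the support of $\psi''$. Moreover, for all but countably many $u\in N$, every $v\in\partial\psi(u)$ is interior to $D$ and satisfies $\varphi'(v)=u$.*

*Proof.* a) Let $v<v'$ be points of differentiability. The complement of $N$ in $[\varphi'(v),\varphi'(v')]$ is the union of the open intervals that $\varphi'$ jumps over. So the measure of $N$ in this interval is $\varphi''((v,v'))$ minus the mass of the atoms in $(v,v')$.

b) The function is concave and continuous on $D\cap[0,r]$. Its derivative $u-\varphi'(v)$, where it exists, is non-zero and has a sign independent of $u\in W$. Thus the maximizer does not depend on $u\in W$. The end points of $W$ follow by taking limits.

c) By b), $\psi$ is affine on every component of $\mathbb R\setminus N$. Conversely, an open interval where $\psi$ has constant slope $v$ lies in $\partial\varphi(v)$, and the interior of $\partial\varphi(v)$ misses $N$ by monotonicity of $\varphi'$. Finally, only countably many intervals $\partial\varphi(v)$ are non-degenerate. If $u\in N$ is not an end point of one of them and $v\in\partial\psi(u)$, then $\partial\varphi(v)=\{u\}$, which gives the last assertion. □

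### 2.2. The contracts

As in BBBH, the decision variable is the slope $x$ of the retained risk. Put $J(x)(t)=\int_0^tx(s)\,ds$. The insurer retains $J(x)$ and cedes $J(1-x)$. A Borel function $H:[0,M]\to[0,1]$ gives the lowest slope that the reinsurer accepts.

A contract $x$ is *feasible* if $H\le x\le1$, and *bang-bang* if $x(t)\in\{H(t),1\}$ a.e. It has *at most $n$ layers* if $x=H$ on a union of at most $n$ intervals and $x=1$ elsewhere.

### 2.3. Risk, premium and objective

A *distortion* is a continuous, concave, non-decreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Write $S_f(t)=\mathbb E(f1_{(t,M]})$. The worst expected value of a bounded loss $y$ and the worst distortion risk of $J(x)$ are
$$U(y)=\max_{f\in\mathcal P}\mathbb E(fy),\qquad V_g(x)=\max_{f\in\mathcal P}\int_0^Mx\,g(S_f)\,dt. \tag{1}$$
The maxima exist by weak sequential compactness and dominated convergence. By Fubini's theorem, $U(J(x))=V_{\rm id}(x)$. The robust CVaR of level $\mu\in[0,1)$ corresponds to $g_\mu(s)=\min\{1,s/(1-\mu)\}$. The robust Wang measure, power transform and weighted CVaR are also of the form (1).

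The premium is
$$\Pi(x)=\mathbb E\big(cJ(1-x)\big)+\beta\tilde V_{\tilde g}(1-x),\qquad 0\le c\in L^1(\mathbb P_0),\quad\beta\ge0 .$$
For a weight $w>0$, Problem (25) of BBBH becomes
$$\min_{H\le x\le1}F(x),\qquad F(x)=V_g(x)+wU(J(x))+(1+w)\Pi(x). \tag{2}$$
It is solvable, because $F$ is weakly lower semicontinuous on a weakly compact subset of $L^2[0,M]$.

## 3. Multipliers and the linear problem

Formula (4) below is the usual dual of a divergence ball (Ben-Tal and Teboulle, 2007; Ben-Tal et al., 2013). We include a proof because we need a density bound and unbounded losses. Put
$$\psi_b(t,s)=\sup\{vs-b\varphi(v):\ v\in D,\ v\le R(t)\}\ \ge s,\qquad b\ge0 .$$
For $f^*\in\mathcal P$, let $\mathcal P(f^*)$ consist of those $f\in\mathcal P$ for which $f/(1+f^*)$ is bounded.

**Lemma 2.** *a) Let $f^*\in\mathcal P$ and $y\ge0$ satisfy $\mathbb E((1+f^*)y)<\infty$, and suppose that $\mathbb E(fy)\le\mathbb E(f^*y)$ for all $f\in\mathcal P(f^*)$. There are $a\in\mathbb R$ and $b\ge0$ such that $b\,\mathbb E\varphi(f^*)=b\delta$ and, a.s.,*
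$$f^*(t)\ \text{ maximizes }\ v\mapsto v(y(t)-a)-b\varphi(v)\ \text{ on }D\cap[0,R(t)]. \tag{3}$$

*b) For bounded $y\ge0$ and for $0\le x\le1$,*
$$U(y)=\min_{a\in\mathbb R,\ b\ge0}\big\{a+b\delta+\mathbb E\psi_b(\cdot,y-a)\big\}, \tag{4}$$
$$V_{g_\mu}(x)=\min_{0\le\theta\le M}\Big\{\theta+\frac{U((J(x)-\theta)^+)}{1-\mu}\Big\}. \tag{5}$$

*Proof.* a) If $R=1$ a.s., take $a=b=0$. Otherwise, let $\mathcal C$ be the convex set of functions $0\le f\le R$ with $\mathbb E\varphi(f)<\infty$ and $f/(1+f^*)$ bounded. Define the concave function
$$p(s,r)=\sup\{\mathbb E(fy):\ f\in\mathcal C,\ \mathbb Ef=s,\ \mathbb E\varphi(f)\le r\}.$$
The functions $1-\varepsilon$ and $1+\varepsilon(\min\{R,2\}-1)$ show that $p>-\infty$ near $(1,\delta)$. Also $p(1,\delta)=\mathbb E(f^*y)$ is finite. Hence $p$ has a supergradient $(a,b)$ there, and $b\ge0$ because $p$ is non-decreasing in $r$. Thus
$$\mathbb E(fy)-a(\mathbb Ef-1)-b(\mathbb E\varphi(f)-\delta)\le\mathbb E(f^*y),\qquad f\in\mathcal C .$$
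Taking $f=f^*$ gives $b\,\mathbb E\varphi(f^*)=b\delta$. Next replace $f^*$ by a rational $v\in D$ on an arbitrary Borel subset of $\{R\ge v\}$. This gives the inequality required in (3), a.s., against every rational $v$. Continuity of $\varphi$ on $D$ gives it against every $v$.

b) The definition of $\psi_b$ gives "$\le$" in (4) for every $(a,b)$. Part a), applied to a maximizer, gives equality. Formula (5) follows from the CVaR formula of Rockafellar and Uryasev (2002) and the minimax theorem, as in Zhu and Fukushima (2009). □

Consider now the model of Section 5 of BBBH. There $\varphi=\tilde\varphi=0$ on $[0,\infty)$, $R,\tilde R\in L^2(\mathbb P_0)$, $g=g_\mu$, $\tilde g=g_{\tilde\mu}$, and $c$ is constant. Their Theorem 5 states that their linear dual (39) attains the value $\min F$. The dual of (39), their Problem (40), minimizes
$$(1+w)c\,\mathbb EJ(1-\lambda_1)+\lambda_2+\lambda_4+\lambda_6+\lambda_8+\lambda_{10}+\mathbb E(R\lambda_3+R\lambda_7+\tilde R\lambda_{11})$$
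subject to $H\le\lambda_1\le1$ and
$$wJ(\lambda_1)\le\lambda_2+\lambda_3,\qquad J(\lambda_1)\le\lambda_4+\lambda_5,\qquad \frac{\lambda_5}{1-\mu}\le\lambda_6+\lambda_7,$$
$$(1+w)\beta J(1-\lambda_1)\le\lambda_8+\lambda_9,\qquad\frac{\lambda_9}{1-\tilde\mu}\le\lambda_{10}+\lambda_{11}.$$
The variables of even index are real, and $\lambda_3,\lambda_5,\dots,\lambda_{11}$ are non-negative elements of $L^2(\mathbb P_0)$. Theorem 10 of BBBH is the following statement for simple $H,R,\tilde R$ and positive $\mu,\tilde\mu$.

**Corollary 3.** *For all $H,R,\tilde R,\mu,\tilde\mu$ in this model, Problem (40) is solvable and has no duality gap with (39).*

*Proof.* Here (4) reads $U(y)=\min_a\{a+\mathbb E(R(y-a)^+)\}$. Let $\lambda_1$ solve (2) and put $y=J(\lambda_1)$. Let $\lambda_2$ attain this minimum for $wy$, and put $\lambda_3=(wy-\lambda_2)^+$. Let $\lambda_4$ attain (5), and put $\lambda_5=(y-\lambda_4)^+$. Let $\lambda_6$ attain the minimum for $\lambda_5/(1-\mu)$, and put $\lambda_7=(\lambda_5/(1-\mu)-\lambda_6)^+$.

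Repeat the last two steps for the reinsurer and $J(1-\lambda_1)$, and multiply the results by $(1+w)\beta$ to obtain $\lambda_8,\dots,\lambda_{11}$. This point is feasible and has value $\min F$. By weak duality it is optimal. □

## 4. Exact bang-bang solutions

The key step is that purely atomic curvature makes $V_g$ linear on a large set through each contract. This set is described by one equation on each cell of a countable partition, so Lyapunov's theorem can be used cell by cell.

**Lemma 4.** *Suppose that $\varphi''$ is purely atomic. Let $g$ be a distortion and $0\le x\le1$. There exist Borel functions $k\ge0$ and $0\le\ell\le1$, and a countable Borel partition of $[0,M)$ with $k$ bounded on each cell, with the following property. If $0\le\hat x\le1$ and $\int_Ck\hat x=\int_Ckx$ for every cell $C$, then*
$$V_g(\hat x)=\int_0^M\ell\,\hat x\,dt .$$

*Proof.* (i) *There is a maximizer $f^*$ for $V_g(x)$ with $S^*:=S_{f^*}>0$ on $[0,M)$.* Let $f$ be any maximizer, and let $S_1$ be the tail of $\mathbb P_0$. The decrease of $\max\{S_f,S_1\}$ over an interval lies between the decreases of $S_f$ and $S_1$. Hence this maximum is the tail of a probability whose density $f^*$ lies between $\min\{f,1\}$ and $\max\{f,1\}$. Therefore $f^*\le R$ and $\varphi(f^*)\le\varphi(f)$, so $f^*\in\mathcal P$. It is a maximizer because $S^*\ge S_f$, and $S^*\ge S_1>0$ on $[0,M)$. Put $\ell=g(S^*)$.

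(ii) *Choice of $k$.* Extend $g$ by the value $1$ on $[1,\infty)$. Its supergradients at $s>0$ lie in $[0,1/s]$. So
$$\mathcal K=\{\kappa:\ S^*g'_+(S^*)\le\kappa\le S^*g'_-(S^*)\}$$
is convex and weak\* compact in $L^\infty[0,M]$. For $f\in\mathcal P(f^*)$, the ratio $S_f/S^*$ is bounded. Take the derivative of the integral in (1) at $f^*$ in the direction $f-f^*$. Monotone convergence of the difference quotients gives
$$\min_{\kappa\in\mathcal K}\int_0^Mx\kappa\,(S_f/S^*-1)\,dt\le0 .$$
The integral is affine in $f$, and linear and weak\* continuous in $\kappa$. By the minimax theorem (Fan, 1953), a single $\kappa\in\mathcal K$ makes it non-positive for all $f\in\mathcal P(f^*)$.

Put $k=\kappa/S^*$ and $y=J(kx)$. Then $k(t)$ is a supergradient of $g$ at $S^*(t)$, and $k$ is locally bounded on $[0,M)$. Tonelli's theorem gives
$$\mathbb E(fy)=\int kxS_f\le\int kxS^*=\mathbb E(f^*y)\le M,\qquad f\in\mathcal P(f^*).$$
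Since $1\in\mathcal P(f^*)$, Lemma 2a applies and provides $(a,b)$.

(iii) *The partition.* Let $N'=a+bN$, which is $\{a\}$ if $b=0$. This set is closed, and it is null by Lemma 1a. Put
$$O=\{t\in(0,M):y(t)\notin N'\},\qquad Z=[0,M)\setminus O .$$
The function $y$ is non-decreasing and locally Lipschitz on $[0,M)$. Hence $O$ is open, and a change of variables gives $\int1_{N'}(y)\,y'\,dt=0$. Thus $kx=0$ a.e. on $Z$. The cells are obtained by intersecting $Z$, and each component of $O$, with the sets $\{j\le k<j+1\}$, $j=0,1,\dots$

(iv) *The prior $f^*$ is also worst for $\hat x$.* Put $\hat y=J(k\hat x)$. Summing over cells, $k\hat x=0$ a.e. on $Z$, and $k\hat x$ and $kx$ have the same integral on each component of $O$. Hence $\hat y=y$ on $Z\cup\{M\}$.

On a component $(s,s')$ of $O$, the function $y$ takes its values in one component of $\mathbb R\setminus N'$. Since $y(s)\le\hat y\le y(s')$ there, $\hat y$ takes its values in the closure of that component. Consequently (3) holds with $\hat y$ in place of $y$. For $b>0$ this is Lemma 1b. For $b=0$ it holds because $\hat y-a$ vanishes or has the sign of $y-a$.

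Integrating (3), we obtain for every $f\in\mathcal P$
$$\int k\hat xS_f=\mathbb E(f\hat y)\le\mathbb E(f^*\hat y)+b\big(\mathbb E\varphi(f)-\delta\big)\le\int k\hat xS^*<\infty .$$
By concavity of $g$,
$$\int\hat x\,g(S_f)\le\int\hat x\,g(S^*)+\int k\hat x\,(S_f-S^*)\le\int\ell\,\hat x ,$$
with equality for $f=f^*$. □

We use Lyapunov's theorem in the form of Dvoretzky, Wald and Wolfowitz (1951): if $h_1,\dots,h_r$ are Lebesgue integrable on a Borel set $C$ and $\xi:C\to[0,1]$ is measurable, there is a Borel set $B\subset C$ with $\int_Bh_i=\int_C\xi h_i$ for all $i$.

**Theorem 5.** *Suppose that $\varphi''$ and $\tilde\varphi''$ are purely atomic. For every feasible $x$ there is a bang-bang contract $\hat x$ with*
$$V_g(\hat x)=V_g(x),\qquad U(J(\hat x))=U(J(x)),\qquad\Pi(\hat x)=\Pi(x).$$
*In particular, (2) has a bang-bang solution.*

*Proof.* Apply Lemma 4 to $V_g$ at $x$, to $V_{\rm id}$ at $x$, and to $\tilde V_{\tilde g}$ at $1-x$. This gives pairs $(k_i,\ell_i)$, $i=1,2,3$, and three partitions. Their common refinement is countable. Put $\ell_4=S_c$, so that $\mathbb E(cJ(1-x))=\int\ell_4(1-x)$.

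Write $x=H+\xi(1-H)$ with $0\le\xi\le1$. On each cell $C$ of the refinement, apply Lyapunov's theorem to the seven bounded functions $(1-H)k_i$ and $(1-H)\ell_i$. Let $\hat x=1$ on the resulting set $B$, and $\hat x=H$ on $C\setminus B$.

On every cell, $x$ and $\hat x$ have the same integrals against each $k_i$ and each $\ell_i$, and so do $1-x$ and $1-\hat x$. Summing over cells and using Lemma 4,
$$V_g(\hat x)=\int\ell_1\hat x=\int\ell_1x=V_g(x).$$
The other two equalities follow in the same way. □

**Remark 1.** The three quantities are preserved separately. So one may add a premium budget or a limit on the risk, and the whole Pareto frontier is reached by bang-bang contracts.

Theorem 5 covers the priors of BBBH for arbitrary $R$, $\tilde R$, $H$ and distortions, and there it makes their Theorem 7 exact. That special case also has a shorter explanation: the prior with tail $\min\{1,\mathbb E(R1_{(t,M]})\}$ is worst for all contracts, so the objective is linear. A general divergence ball has no such prior.

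For the converse, let $\bar\delta$ be the supremum of the values at $1$ of the chords of $\varphi$ joining interior points $v_-<1<v_+$ of $D$. A radius $\delta\ge\bar\delta$ imposes nothing beyond $f\in D$ a.s. The next theorem covers all smaller radii.

**Theorem 6.** *Suppose that $\varphi$ is superlinear, $\varphi''$ is not purely atomic, $R\equiv\infty$, $0<\delta<\bar\delta$ and $H<1$ a.e. There is a probability $\mathbb P_0$ with a positive density on $[0,M]$ such that, for every distortion $g$ and every $w>0$, some linear premium ($\beta=0$) leaves (2) without bang-bang solutions.*

*Proof.* (i) *A contract.* Choose interior points $v_-<1<v_+$ whose chord exceeds $\delta$ at $1$. Choose $K$ larger than the absolute values of the one-sided slopes of $\varphi$ at $v_\pm$, and so large that $N\cap(-K,K)$ has positive measure (Lemma 1a). Let $u_1$ split this set into two parts of positive measure.

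For $\tau\in[0,M]$, let $x^*=1$ on $[0,\tau]$ and $x^*=(1+H)/2$ on $(\tau,M]$. Put
$$b^*=\frac{J(x^*)(M)}{2K},\qquad u=-K+\frac{J(x^*)}{b^*},\qquad f^*=\psi'_+(u).$$
The map $u$ is bi-Lipschitz from $[0,M]$ onto $[-K,K]$. As $\tau$ goes from $0$ to $M$, the value $u(\tau)$ goes continuously from $-K$ to $K$. Fix $\tau$ with $u(\tau)=u_1$.

(ii) *The probability.* The functions $f^*$ and $\varphi(f^*)=uf^*-\psi(u)$ are bounded. As $\mathbb P_0$ ranges over the probabilities with positive density, the pair $(\mathbb Ef^*,\mathbb E\varphi(f^*))$ ranges over a convex subset of the plane. Its closure contains $(f^*(t),\varphi(f^*(t)))$ for each continuity point $t$ of $f^*$.

Taking $t$ near $0$ and near $M$, the closure contains two points of the graph of $\varphi$ with abscissas at most $v_-$ and at least $v_+$. Letting $u(t)\to0$ from each side, it contains $(\psi'_\pm(0),0)$, and hence $(1,0)$. The point $(1,\delta)$ is interior to the triangle formed by $(1,0)$ and the first two points. A convex subset of the plane contains the interior of its closure, so we can fix $\mathbb P_0$ with
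$$\mathbb Ef^*=1,\qquad\mathbb E\varphi(f^*)=\delta .$$
Thus $f^*\in\mathcal P$. Taking $(a,b)=(Kb^*,b^*)$ in (4) shows that $U(J(x^*))=\mathbb E(f^*J(x^*))$.

(iii) *The premium.* Let $h$ be a maximizer for $V_g(x^*)$. The non-increasing function $g(S_h)$ is absolutely continuous and vanishes at $M$, so it equals $S_z$ for some $0\le z\in L^1(\mathbb P_0)$. Then $V_g(x)\ge\mathbb E(zJ(x))$ for every feasible $x$, with equality at $x^*$. Put
$$c=\frac{z+wf^*}{1+w}+1_{[0,\tau]}.$$
With $y=J(x)$, the objective equals a constant plus
$$\big[V_g(x)-\mathbb E(zy)\big]+w\big[U(y)-\mathbb E(f^*y)\big]+(1+w)\,\mathbb E\big(1_{[0,\tau]}J(1-x)\big).$$
These three terms are non-negative and vanish at $x^*$.

(iv) *The solutions.* Let $x$ solve (2). By (iii), $x=1$ a.e. on $[0,\tau]$ and $U(y)=\mathbb E(f^*y)$. Take $(a,b)$ from Lemma 2a. The set $T=u^{-1}(N)$ has positive measure on both sides of $\tau$. By Lemma 1c and (3),
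$$y-a=b\,\varphi'(f^*)=bu\quad\text{a.e. on }T .$$
Lipschitz functions that agree on a set have equal derivatives a.e. on it. Hence $x=(b/b^*)x^*$ a.e. on $T$. On $T\cap[0,\tau]$ this gives $b=b^*$. On $T\cap(\tau,M]$ it then gives $x=(1+H)/2$, so $x$ is not bang-bang. □

**Corollary 7.** *For a divergence $\varphi$, the following are equivalent.*

*a) $\varphi''$ is purely atomic.*

*b) Every problem (2) with $\tilde\varphi=\varphi$ has a bang-bang solution.*

*Proof.* Theorem 5 shows that a) implies b). If a) fails, choose $r>1$ such that the non-atomic part of $\varphi''$ charges $(0,r)$. Imposing $R\equiv r$ is the same as setting $\varphi=\infty$ on $(r,\infty)$. The modified divergence is superlinear and has $\bar\delta>0$, so Theorem 6 shows that b) fails. □

**Remark 2.** The Kullback–Leibler and $\chi^2$ divergences fail a). This agrees with the classical appearance of coinsurance under smooth preferences (Raviv, 1979). However, strict convexity is not the dividing line. If $\varphi''$ is purely atomic with a dense set of atoms, then $\varphi$ is strictly convex and b) holds. If $\varphi'$ is a Cantor function, then $\varphi$ is locally affine outside a null set and b) fails.

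## 5. The number of layers

Throughout this section we assume that
$$g=g_\mu,\quad\tilde g=g_{\tilde\mu},\quad c\text{ is constant},\quad\varphi,\tilde\varphi\text{ are superlinear},\quad R=\tilde R\equiv\infty. \tag{6}$$
Constant density bounds are still allowed, since they can be included in the domains of the divergences. Now $\psi_b$ does not depend on $t$, and $\psi_b(s)=b\psi(s/b)$ for $b>0$.

Let $G_n$ be the least value of $F(x)-\min F$ over contracts with at most $n$ layers. It is attained, because $F$ is continuous in the end points of the layers.

The *chord error* of a convex function on a compact interval is the maximum of its chord minus the function. It does not increase when the interval shrinks. For a compact interval $Q$, let $e_m(\varphi;Q)$ be the least $e$ such that $Q$ can be divided into at most $m$ intervals on which $\psi$ has chord error at most $e$. The least value exists by compactness.

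The next proof matches one moment on each cell in addition to the end values. This device is familiar from the discretization of control systems (see Veliov, 1997). Here the cells are determined by the multipliers.

**Theorem 8.** *Under (6) there are a constant $C$ and a compact interval $Q$, depending on the problem but not on $m$, such that*
$$G_{3m}\le C\big(e_m(\varphi;Q)+e_m(\tilde\varphi;Q)\big),\qquad m\ge2. \tag{7}$$
*In particular:*

*a) $G_n=O(n^{-2})$.*

*b) If $0<d\le1$ and each bounded part of $N\cup\tilde N$ can be covered by $O(\varepsilon^{-d})$ intervals of length $\varepsilon$, then $G_n=O(n^{-1-1/d})$.*

*c) If $N$ and $\tilde N$ have at most $q$ points each, some optimal contract has at most $3q+3$ layers.*

*Proof.* Let $x^*$ solve (2). The objective has three robust terms, each a robust CVaR, with level $0$ in the case of $U$. Consider one of them, and let $y$ be its argument at $x^*$, that is, $J(x^*)$ or $J(1-x^*)$. Choose minimizers in (5) and (4), taking $\theta=0$ for $U$, and put
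$$\Gamma(s)=\theta+\frac{a+b\delta+\psi_b((s-\theta)^+-a)}{1-\mu},$$
with tildes for the reinsurer. The term equals $\mathbb E\Gamma(y)$ at $x^*$. At any other contract, with argument $\hat y$, it is at most $\mathbb E\Gamma(\hat y)$.

(i) *The cells.* If $b>0$, let $Q$ contain $((s-\theta)^+-a)/b$ for $0\le s\le M$. Use $\theta$ and the preimages of the nodes of an optimal partition of $Q$. These give at most $m$ points, which divide $[0,y(M)]$ into intervals where the convex function $\Gamma$ has chord error at most $b\,e_m/(1-\mu)$.

If $b=0$, then $\psi_0$ is linear on $(-\infty,0]$, and linear or infinite on $(0,\infty)$. In the infinite case, $\mathbb E\Gamma(y)<\infty$ forces $(y(M)-\theta)^+\le a$, because $M$ is in the support of $\mathbb P_0$. So $\Gamma$ is finite and piecewise affine on $[0,y(M)]$, with at most two kinks.

In both cases the term $U$ needs one point less. For each of the at most $3m-1$ points obtained, choose a preimage under the corresponding $y$. These preimages divide $[0,M]$ into at most $3m$ cells. By monotonicity, each $y$ maps each cell into one of its intervals.

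(ii) *One layer in each cell.* On a cell $[s,s']$ put
$$L(t)=\int_s^t(1-H),\qquad\Delta(t)=\int_s^t(1-x^*),\qquad \Delta_r(t)=\min\{(L(t)-r)^+,\Delta(s')\},$$
for $0\le r\le L(s')-\Delta(s')$. Each $\Delta_r$ is the amount ceded by a single layer, and it agrees with $\Delta$ at $s$ and $s'$. For the smallest $r$ we have $\Delta_r\ge\Delta$, and for the largest $\Delta_r\le\Delta$. Hence some $r$ makes their $\mathbb P_0$-integrals over the cell equal.

These layers define a contract $\hat x$ with at most $3m$ layers. Its retained and ceded risks have the same values at the nodes, and the same integrals over the cells, as those of $x^*$.

(iii) *The error.* The linear part of the premium is unchanged. For a robust term and a cell $[s,s']$, let $\Lambda$ be the chord of $\Gamma$ on $[y(s),y(s')]$ and let $e$ be its chord error. On the cell, both $y$ and $\hat y$ take their values in that interval. Therefore
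$$\int_{(s,s')}\Gamma(\hat y)\,d\mathbb P_0\le\int_{(s,s')}\Lambda(\hat y)\,d\mathbb P_0=\int_{(s,s')}\Lambda(y)\,d\mathbb P_0\le\int_{(s,s')}(\Gamma(y)+e)\,d\mathbb P_0 .$$
Summing over cells and terms gives (7).

(iv) *The consequences.* The chord error of $\psi$ on $[u,u']$ is at most $(u'-u)\,\psi''((u,u'))/4$. Suppose that $j$ intervals of length $\varepsilon$ cover $N\cap Q$. Take their end points as nodes, together with $j-1$ quantiles of $\psi''$ on $Q$. By Lemma 1c,
$$e_{3j}(\varphi;Q)\le\frac{\varepsilon\,\psi''(Q)}{4j}.$$
This proves b), and a) is the case $d=1$. In c), both errors in (7) vanish for $m=q+1$. □

The same polygonal errors give lower bounds.

**Theorem 9.** *Let $\varphi$ be superlinear and $Q=[A,B]$. Suppose that $N$ has infinitely many points in $(A,B)$ and at least two points below $A$. Let $(\pi_n)_{n\ge1}$ be positive and summable. There are a problem satisfying (6), with $\tilde\varphi=\varphi$, and a constant $\gamma>0$ such that*
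$$G_n\ge\gamma\,\pi_n\,e_{4n+2}(\varphi;Q)\quad\text{for all large }n .$$

*Proof.* For $v\in D$ write $d_b(s;v)=\psi_b(s)-vs+b\varphi(v)\ge0$. For $b>0$ we have $d_b(s;v)=b\,d_1(s/b;v)$.

(i) *Test points.* Put $m=4n+2$ and $\eta_n=e_m(\varphi;Q)/2$. This number is positive, since $\psi$ is not piecewise affine on $Q$. Starting at $A$, mark off consecutive intervals $Q_{n1},Q_{n2},\dots$ with chord error exactly $\eta_n$. At least $m$ of them fit in $Q$, since otherwise $e_m\le\eta_n$.

For $j\le m$, let $v_{nj}$ be the slope of the chord on $Q_{nj}$, and let $u_{nj}$ attain the chord error. By convexity,
$$d_1(u_{nj};v_{nj})=0,\qquad d_1(s;v_{nj})\ge\eta_n\quad\text{for }s\notin\operatorname{int}Q_{nj}. \tag{8}$$
Also choose interior points of differentiability $v_0,v_1,v_2$ of $\varphi$, with slopes $u_i=\varphi'(v_i)$, such that
$$u_0<u_1<A,\qquad u_2>u_1,\qquad v_0<1<v_2 .$$
The hypotheses on $N$ give the inequalities for the slopes. Decreasing $v_0$ and increasing $v_2$ gives the last ones.

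(ii) *The problem.* Take a countable probability space with atoms $0,1,2$ and $(n,j)$, on which the random pair $(u,v)$ has the values just defined. Give $(n,j)$ the mass $\varepsilon\pi_n/(4n+2)$. The $v_{nj}$ are bounded and $v_0<1<v_2$. So, for small $\varepsilon>0$, the other three atoms can receive positive masses with $\mathbb Ev=1$.

Let $\bar v$ be the conditional mean of $v$ on the atoms $0,1$, and choose $\bar u\in\partial\varphi(\bar v)\subset[u_0,u_1]$. Let $(\tilde u,\tilde v)$ equal $(\bar u,\bar v)$ on these two atoms and $(u,v)$ elsewhere. Define
$$X=(u-u_0)+(\tilde u-\bar u),\qquad\tau=u_1-u_0 .$$
Then $X$ equals $0$ and $\tau$ on the atoms $0$ and $1$, and exceeds $\tau$ on the others. Let $\mathbb P_0$ be the law of $X$ and $M=\sup X$. Take
$$H=1_{[0,\tau]},\quad\mu=\tilde\mu=c=0,\quad\beta=1,\quad\delta=\mathbb E\varphi(v),\quad\tilde\delta=\mathbb E\varphi(\tilde v).$$
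The radii are finite because $\varphi(v)=uv-\psi(u)$ is bounded. They are positive by (8) with $s=0$.

For a feasible $x$, put $y=J(x)$ and $I=J(1-x)$. Since $I(X)=0$ wherever $v\ne\tilde v$, we have $\mathbb E(vy(X))+\mathbb E(\tilde vI(X))=\mathbb E(vX)$. Hence (4) gives
$$\frac{F(x)}{1+w}-\mathbb E(vX)=\min_{a,b}\mathbb E\,d_b(y(X)-a;v)+\min_{\tilde a,\tilde b}\mathbb E\,d_{\tilde b}(I(X)-\tilde a;\tilde v). \tag{9}$$
Consider the contract with slope $1$ on $[0,\tau]$, slope $0$ on $(\tau,\tau+u_1-\bar u]$ and slope $1/2$ afterwards. It has $y(X)=u-u_0$ and $I(X)=\tilde u-\bar u$. For it the right side of (9) vanishes, with $b=\tilde b=1$, $a=-u_0$ and $\tilde a=-\bar u$. So (9) equals $(F(x)-\min F)/(1+w)$.

(iii) *The multipliers stay away from zero.* Let $x_n$ attain $G_n$, with risks $y_n,I_n$ and minimizers $a_n,b_n,\tilde a_n,\tilde b_n$ in (9). Theorem 8 gives $G_n\to0$, so both integrands in (9) tend to zero on every atom. Moreover, (4) and $\psi_b(s)\ge s$ give $b_n\le M/\delta$ and $\tilde b_n\le M/\tilde\delta$.

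At an interior point $v$ of $D$,
$$d_b(s;v)\ge hs-b\big(\varphi(v+h)-\varphi(v)\big)$$
for small $h$ of either sign. Hence, for bounded $b_n$, the convergence $d_{b_n}(s_n;v)\to0$ implies that the distance from $s_n$ to $b_n\partial\varphi(v)$ tends to zero.

It follows that $y_n(X)-a_n-b_nu\to0$ on the atoms $0,1,2$. Since $y_n(0)=0$ and $y_n(\tau)=\tau$, we get $b_n\to1$. On the atom $2$ we then get $y_n(X)\to u_2-u_0$, and so $I_n(X)\to u_2-\bar u>0$.

If $\tilde b_n\to0$ along a subsequence, the same argument on the atom $0$ would give $\tilde a_n\to0$. On the atom $2$ it would then give $I_n(X)\to0$, a contradiction. Hence $b_n,\tilde b_n\ge b_*>0$ for large $n$.

(iv) *Counting.* The layers of $x_n$ divide $[\tau,M]$ into at most $2n+1$ intervals, on each of which $y_n$ or $I_n$ is constant. If $y_n$ is constant on one of them, the number $(y_n-a_n)/b_n$ is interior to at most one $Q_{nj}$. By (8), the first integrand in (9) is at least $b_*\eta_n$ on all but at most one of the atoms $(n,j)$ whose claim lies in that interval. If $I_n$ is constant, the same holds for the second integrand.

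So at least $2n+1$ of the $4n+2$ atoms $(n,j)$ contribute, and
$$G_n\ge\tfrac12(1+w)\,\varepsilon\,b_*\,\pi_n\eta_n .\qquad\square$$

**Remark 3 (sharp exponents).** Take $\pi_n=k^{-2}$ when $n=2^k$, $k\ge1$, and $\pi_n=n^{-2}$ otherwise. Since $G_n$ and $e_m$ are non-increasing, Theorem 9 gives a single problem and a constant $\gamma'>0$ with
$$G_n\ge\gamma'\,\frac{e_{8n+2}(\varphi;Q)}{\log^2n}\quad\text{for all large }n .$$

For the Kullback–Leibler and $\chi^2$ divergences, $\psi''$ has a density bounded away from zero on $Q=[0,1]$. Hence $e_m$ is at least a constant times $m^{-2}$, and the exponent in Theorem 8a is best possible.

For $0<d<1$, let $\psi''$ be the symmetric Cantor probability on $[-1,1]$ with contraction ratio $r=2^{-1/d}$, and let $\psi(0)=0$, $\psi'(0)=1$. The conjugate of $\psi$ is a divergence with bounded domain. Its slope set is the Cantor set, so Theorem 8b applies.

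Let $Q$ be the right interval of the first generation. A partition of $Q$ into at most $2^{k-1}$ intervals leaves some interval of generation $k$ undivided. By self-similarity, the chord error on that interval is a positive constant times $(r/2)^k$. Hence $e_m$ is at least a constant times $m^{-1-1/d}$, and the exponent in Theorem 8b is best possible. The resulting problem has a bang-bang solution by Theorem 5, but no solution with finitely many layers.

## 6. Conclusions

For bounded claims, continuous concave distortions and the divergence balls of Section 2, bang-bang contracts are always exactly optimal if and only if the divergence has purely atomic curvature. When this holds for both companies, every attainable combination of risk, robust expected loss and premium is attained by a bang-bang contract. The robust CVaR model of BBBH belongs to this class, and its linear program is exact without any hypothesis of simple functions.

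Under (6), the cost of using $n$ layers is controlled by the polygonal approximation of the conjugate divergences. The exponents obtained are sharp, although in the examples a factor $\log^2n$ separates the upper and lower bounds. Our proofs use the concavity of the distortions, so they do not cover the Value at Risk.
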